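# One-Pass Generalized Linear Bandits for Every Link: Matching Regret Bounds via Secant Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

One-pass algorithms for generalized linear bandits (GLBs) replace the history by a small summary. We determine, for every monotone Lipschitz link, how much regret this costs. The answer is a one-dimensional quantity $\Lambda\in[1,T^{1/3}]$, the *cliff ratio*, which measures how sharply the link can rise just after a flat stretch. We give an algorithm with $\widetilde O(d^2)$ bits of memory and regret $\widetilde O(\sqrt{\Lambda T})$, up to polynomial factors in the dimension $d$ and the number of actions. Its regret also adapts to the variance at the optimal actions. Conversely, for every link with $\Lambda\gg M^{2/3}$, every algorithm with $M$ bits loses a factor $\sqrt\Lambda/M^{1/3}$, already with two actions. For links bounded away from $0$ and $1$, the loss persists under i.i.d. action sets. We obtain a necessary and sufficient condition for statistically efficient learning with polynomial memory. The condition is one-sided: every concave link admits $\sqrt T$ regret in one pass, while the mirror image of a concave link can force $T^{2/3}$.

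## 1 Introduction

In a generalized linear bandit (Filippi et al., 2010), a learner repeatedly picks an action $x_t$ from a changing set $\mathcal X_t\subset\mathbb R^d$. It receives a reward with mean $\mu(x_t^\top\theta_\star)$, where the link $\mu$ is known and $\theta_\star$ is not.

A main goal in this area is to reach the regret of full-history methods without keeping the history. GLOC (Jun et al., 2017) runs in one pass, but its regret is proportional to $\kappa=1/\inf\mu'$. For self-concordant canonical links, GLB-OMD (Zhang et al., 2025) moves $\kappa$ to a lower-order term, as maximum likelihood does (Lee et al., 2024). SGLB (Anonymous, 2027), the starting point of this work, compresses the curvature matrix of GLB-OMD further by Frequent Directions.

However, these results do not say when a small summary can suffice. With unlimited memory and $K$ actions, the shape of the link does not matter: SquareCB (Foster & Rakhlin, 2020), run with the aggregating algorithm on a net of parameters, has regret $\widetilde O(\sqrt{KdT})$ for every Lipschitz link. The conditions in the one-pass literature could therefore be artifacts of the analysis, or they could reflect a real obstruction. *For which links can the history be discarded, and what does discarding it cost for the others?*

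**Table 1:** Regret and memory of GLB algorithms, up to logarithms. $V_T^\star$ is defined in (1) and equals $T/\kappa_\star$ for the logistic link. † hides polynomial dependence on the parameter norm. For SGLB, $m$ is the sketch size and $\varepsilon_m$ the spectral error.

| Algorithm | Links | Regret | Space |
|---|---|---|---|
| *Full-history methods* | | | |
| OFUGLB (Lee et al., 2024) | self-concordant | $d\sqrt{T/\kappa_\star}+\kappa d^2$ | $dT$ |
| SquareCB with aggregation | all | $\sqrt{KdT}$ | $dT$ |
| *One-pass methods* | | | |
| GLOC† | $\kappa<\infty$ | $\kappa d\sqrt T$ | $d^2$ |
| SquareCB with GLMtron† | all | $\sqrt K\,T^{3/4}$ | $d$ |
| GLB-OMD† | self-concordant | $d\sqrt{T/\kappa_\star}+\kappa d^2$ | $d^2$ |
| SGLB† (leading term) | self-concordant | $\sqrt{(1+\varepsilon_m)d(m+d\varepsilon_m)T/\kappa_\star}$ | $md$ |
| **Theorem 2** | **all** | $Kd^{3/2}\sqrt{\Lambda V_T^\star}+K^2d^3\Lambda$ | $d^2$ |
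| **Theorem 3 (lower bound)** | **all** | $M^{-1/3}\sqrt{\Lambda V_t^\star}$ for some $t\le T$ | $M$ |

**Main Results.** We answer the question through the cliff ratio $\Lambda$. It compares the rise of the link over an interval with its rise over the leftmost $1/\widetilde\Theta(\sqrt d)$ fraction of that interval. Theorems 2 and 3 show that the cost of one-pass learning is a factor $\sqrt\Lambda$, up to polynomial factors in $d$, $K$ and the memory. Theorem 4 extends the lower bound to i.i.d. action sets. Three consequences follow.

- The logistic, probit and Cauchy links, and all concave links, admit one-pass $\sqrt T$ regret. No term contains $\kappa$, and the parameter norm enters only logarithmically.
- Every link admits one-pass regret $T^{2/3}$, and some links require it.
- If logistic rewards are flipped with a small constant probability, $\kappa$ returns to the leading term for every small-memory learner. No choice of sketch avoids this.

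**Technical Contribution.** The upper bound uses no likelihood and no derivative of the link. We normalize each action by its confidence width and weight it by a secant of the link at that scale. This yields a valid confidence ellipsoid although the likelihood may be nonconvex. The exploration probability and the update weight of each action are chosen together, with a prescribed product. The lower bounds hide a good action among many that sit on a flat stretch of the link. Finding it requires separate statistics for many candidates, which a small memory cannot hold.

## 2 Preliminary

### 2.1 Generalized Linear Bandits

Let $T\ge3$. In round $t\le T$ the learner sees a set $\mathcal X_t$ of at most $K$ actions, which may depend on the past. It plays $x_t\in\mathcal X_t$ and observes $r_t\in[0,1]$ with conditional mean $\mu(x_t^\top\theta_\star)$. Write $v(p)=p(1-p)$ and $\mu_t^\star=\max_{x\in\mathcal X_t}\mu(x^\top\theta_\star)$. Define

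$$\mathrm{Regret}_t=\sum_{s\le t}\big(\mu_s^\star-\mu(x_s^\top\theta_\star)\big),\qquad V_t^\star=\sum_{s\le t}v(\mu_s^\star)\le t/4.\tag{1}$$

**Assumption 1 (Bounded Domain).** For known $Z\le S$, we have $\|\theta_\star\|_2\le S$, and every action satisfies $\|x\|_2\le1$ and $|x^\top\theta_\star|\le Z$.

**Assumption 2 (Monotone Link).** The link $\mu:[-Z,Z]\to(0,1)$ is nondecreasing and $L$-Lipschitz.

We set $\mu(z)=\mu(Z)$ for $z>Z$ and write $f=\ln\frac{\mu}{1-\mu}$ for the logit of the link. The symbol $\lesssim$ hides absolute constants unless stated otherwise.

### 2.2 One-Pass Learners

An *$M$-bit learner*, $M\ge1$, carries at most $M$ bits from one round to the next. It knows the round number, can read a shared random string, and may compute without restriction within a round. Every finite-precision sketching algorithm is of this form.

### 2.3 The Cliff Ratio

For $z\ge-Z$ and $h\ge0$, let $a(z,h)=\min\{1,f(z+h)-f(z)\}$ be the truncated rise of the logit.

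**Definition 1.** For $\rho\ge1$, the cliff ratio of $\mu$ at horizon $T$ is

$$\Lambda(\rho)=1\vee\sup_{z\in[-Z,Z],\,h>0}\ \min\left\{\frac{a(z,\rho h)}{a(z,h)},\ \Big(T\,v(\mu(z))\,a(z,\rho h)^2\Big)^{1/3}\right\},\tag{2}$$

where a ratio with zero denominator is $+\infty$.

The first term is large when a flat stretch is followed by a steep one. The second discounts rises that are too small to matter within $T$ rounds.

**Lemma 1.** *(i) $\Lambda(\rho)$ is nondecreasing in $\rho$ and at most $T^{1/3}$. (ii) $\Lambda(\rho^j)\le\Lambda(\rho)^{3j/2}$ for integers $j\ge1$. (iii) If $1/\mu$ is convex, then $\Lambda(\rho)\le2\rho$.*

## 3 Generalized Linear Bandits with Secant Updates

### 3.1 Link-Dependent Bottleneck

GLB-OMD and SGLB weight an observation by the slope of the link at the current estimate. For a general link, this slope says little about the rest of the confidence interval. If the weight is too small, the learner overlooks a steep rise nearby. If it is too large, the ellipsoid shrinks in directions where the rewards carry no information, and it loses $\theta_\star$.

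Overestimates and underestimates also behave differently. An overestimated action causes regret only when it is played, and playing it supplies data. An underestimated action causes regret while it is not played. This is why (2) looks only to the right of $z$.

### 3.2 Proposed Method

Fix $\delta\in(0,1)$ and set

$$\ell=\ln\frac{T(2+LS)}\delta,\qquad\beta=15\sqrt{d\ell},\qquad\epsilon=\frac1{55\beta},\qquad\Lambda=\Lambda(3\beta).$$

Any upper bound on $\Lambda(3\beta)$ may be used instead.

---

**Algorithm 1: Secant-GLB**

Initialize $\theta_1=0$, $H_1=I/S^2$ and $Q_0=d$. In round $t$:

1. **Predict.** For each $x\in\mathcal X_t$, compute
$$\sigma_x=\|x\|_{H_t^{-1}},\qquad\hat z_x=\max\{x^\top\theta_t,-Z\},\qquad z_x=\max\{\hat z_x-\epsilon\sigma_x,-Z\},$$
$$\hat\mu_x=\mu(z_x),\qquad w_x=a(z_x,2\epsilon\sigma_x),\qquad\alpha_x=a(z_x,2\beta\sigma_x).$$
2. **Set the gains.** Let $b$ maximize $\hat\mu_x$. Put $v_t=v(\hat\mu_b)$, $Q_t=Q_{t-1}+v_t$ and
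$$\tau_t=\sqrt{\frac d{\Lambda Q_t}},\qquad G_x=1-e^{f(z_x)-f(z_b)},\qquad k_x=\max\Big\{w_x,\tau_t,\frac{G_x}\Lambda\Big\}\le1.$$
3. **Play.** For $x\ne b$, let
$$p_x=\frac{\tau_t}{Kk_x}\cdot\frac{1-\hat\mu_b}{1-\hat\mu_x}\cdot\mathbf 1\{G_x\le\alpha_x\}.$$
Give $b$ the remaining probability, which is at least $1/K$. Draw $x_t\sim p$ and observe $r_t$.
4. **Update.** Call $x$ *active* if $\sigma_x\ge1/(LT)$. If $x=x_t$ is not active, keep $(\theta_t,H_t)$. Otherwise let $\mu_x^\circ$ have logit $f(z_x)+w_x/2$, and set
$$s_t=\epsilon k_x(r_t-\mu_x^\circ),\qquad c_t=\epsilon^2k_x^2\big(r_t(1-\mu_x^\circ)+\mu_x^\circ(1-r_t)\big),$$
$$\theta_{t+1}=\theta_t+(\hat z_x-x^\top\theta_t+s_t\sigma_x)\frac{H_t^{-1}x}{\sigma_x^2},\qquad H_{t+1}=H_t+c_t\frac{xx^\top}{\sigma_x^2}.$$

The stored quantities are rounded as in Appendix B.2.

---

**Confidence Ellipsoid.** The ellipsoid controls the parameter, and the gains control the prediction errors.

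**Theorem 1 (Confidence Ellipsoid).** *Under Assumptions 1–2, with probability at least $1-\delta$, we have $\|\theta_\star-\theta_t\|_{H_t}\le\beta$ for all $t\le T$. On the same event,*

$$\sum_{t\le T}E_t\le\frac{2\beta^2}{\epsilon^2},\qquad\text{where}\quad E_t=\sum_{x\in\mathcal X_t\text{ active}}p_xk_x\,\big|\mu(x^\top\theta_\star)-\hat\mu_x\big|.$$

**Overall Complexity.** We maintain $H_t^{-1}$ by rank-one updates. A round takes $O(Kd^2)$ arithmetic operations and $O(K)$ evaluations of the link. The state occupies $O(d^2(\ell+\ln d))$ bits.

## 4 Analysis and Discussion

### 4.1 Regret Analysis

All statements are under Assumptions 1–2.

**Theorem 2 (Upper Bound).** *With probability at least $1-2\delta$, Algorithm 1 satisfies, for all $t\le T$,*

$$\mathrm{Regret}_t\lesssim Kd^{3/2}\ell^2\sqrt{\Lambda V_t^\star}+K^2d^3\ell^4\Lambda,\qquad\Lambda=\Lambda\big(45\sqrt{d\ell}\big).$$

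**Theorem 3 (Lower Bound for Every Link).** *There is an absolute constant $C$ with the following property. Let $d\ge25\rho^2\ln T$, $S\ge4Z$ and $\Lambda=\Lambda(\rho)\ge CM^{2/3}$. For every $M$-bit learner there are $t\le T$, a number $\bar V\gtrsim\Lambda^3$, and an instance with Bernoulli rewards and $K=2$, such that $V_t^\star\le\bar V$ surely and*

$$\mathbb E\,\mathrm{Regret}_t\gtrsim M^{-1/3}\sqrt{\Lambda\bar V}.$$

Both theorems evaluate the cliff ratio at $\rho=\widetilde\Theta(\sqrt d)$. In particular, the factor $\sqrt\Lambda$ that Algorithm 1 pays in dimension $d$ is forced, up to $M^{1/3}$, in dimension $O(d\ell^2)$.

The action sets in Theorem 3 react to the learner's past actions and rewards. The next theorem removes this dependence at a small cost in the exponent.

**Theorem 4 (Lower Bound for I.I.D. Action Sets).** *For all $\eta,\nu\in(0,1/2)$ there is $C=C(\eta,\nu)$ with the following property. Suppose $\mu$ takes values in $[\nu,1-\nu]$. Let $\rho\ge2$, $d\ge\rho^C\ln^2T$, $S\ge\rho^CZ$ and $\Lambda=\Lambda(\rho)\ge CM^C$. For every $M$-bit learner there are $t\in[\Lambda^{3-\eta},T]$ and an instance with Bernoulli rewards and i.i.d. two-action sets such that*

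$$\mathbb E\,\mathrm{Regret}_t\ge\Lambda^{1/2-\eta}\sqrt t.$$

**Corollary 1 (Characterization).** *Consider a sequence of problems indexed by $d\to\infty$, with $S\ge dZ$ and $\ln(T(2+LS))\le d^{1/4}$. The following are equivalent.*

1. *$\Lambda(d)\le d^{O(1)}$.*
2. *Some learner with $d^{O(1)}$ bits satisfies $\mathbb E\,\mathrm{Regret}_t\le d^{O(1)}\big(1+\mathbb E\sqrt{V_t^\star}\big)$ for all $t\le T$ on all instances with $K=2$.*

*If the links take values in a fixed interval $[\nu,1-\nu]$, the equivalence also holds with statement 2 restricted to i.i.d. action sets.*

### 4.2 Discussion

**Comparison with Other Efficient GLBs.** GLB-OMD, SGLB and recent extensions to corruption and drift (Kim et al., 2026; Lee & Oh, 2026) rely on the curvature of a convex loss. Theorem 2 needs only a monotone Lipschitz link. For the logistic link, it removes the $\kappa$ term and the polynomial dependence on $S$ from the bounds of GLB-OMD and SGLB. Those algorithms have a better dependence on $d$ and none on $K$, and SGLB uses less than $d^2$ memory.

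**Comparison with Regression Oracles.** Step 3 is a form of inverse gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020), reweighted in the spirit of Foster & Krishnamurthy (2021). With the GLMtron oracle (Kakade et al., 2011), the black-box reduction gives $T^{3/4}$ for general Lipschitz links. Coupling the gain to the exploration probability gives $T^{2/3}$, which Theorem 3 shows to be the optimal exponent.

**Comparison with Earlier Lower Bounds.** Hiding a good action among nearly orthogonal ones is familiar from logistic bandits (Dong et al., 2019; Bakhtiari et al., 2026). Those bounds concern large action sets or the eluder dimension, and memory plays no role in them. Our instances have two actions and are easy with unlimited memory. Our information argument extends the hide-and-seek method of Shamir (2014); see also Braverman et al. (2016).

## 5 Examples

**Standard Links.** A positive log-concave function has a convex reciprocal. Lemma 1(iii) therefore covers the logistic, probit, complementary log-log and exponential links, and all concave links. It also covers the Cauchy link $\frac12+\frac1\pi\arctan z$, whose likelihood is not log-concave. There, convexity of $1/\mu$ reduces to $\arctan y\le y$ for $y>0$. All these links have one-pass regret $\widetilde O(Kd^{7/4}\sqrt{V_T^\star}+K^2d^{7/2})$.

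**A Link and Its Mirror Image.** Take $Z=1$. The concave link $\frac34+\frac12\min\{z,0\}$ has $\kappa=\infty$ and one-pass regret of order $\sqrt T$. For its mirror image $\frac14+\frac12\max\{z,0\}$, choosing $z=-\frac12$ and $h=\frac12$ in (2) gives $\Lambda(2)\asymp T^{1/3}$. Theorem 3 then forces regret $\Omega(T^{2/3}/M^{1/3})$ for $M\ll\sqrt T$, in dimension $O(\ln T)$.

**Label Noise.** Let $\mu(z)=\nu+(1-2\nu)/(1+e^{-z})$ for a fixed $\nu\in(0,\frac12)$, so that $\kappa\asymp e^Z$. If $\rho\ge Z\ge1$, choosing $z=-Z$ and $h=Z/\rho$ gives $\Lambda(\rho)\gtrsim_\nu\min\{\kappa,T^{1/3}\}$. At $T\asymp\kappa^3$, every learner with $M\ll\kappa^{3/2}$ bits has regret $\Omega_\nu(\sqrt{\kappa T}/M^{1/3})$.

**Polynomial Links.** Let $Z=1$ and $\mu(z)=\frac12+\frac14z^j$ for odd $j$. Inside the domain, $a(z,h)\asymp_jh(|z|+h)^{j-1}$. Hence $\Lambda(\rho)\asymp_j\min\{\rho^j,T^{1/3}\}$. For long horizons, the factor $\sqrt\Lambda$ is $\widetilde\Theta(d^{j/4})$.

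## 6 Conclusion

The cliff ratio determines the cost of discarding the history in a GLB, up to polynomial factors in the dimension, the number of actions and the memory. We have not determined those factors. Two further questions remain: whether Theorem 4 holds for links that approach $0$ or $1$, and whether Frequent Directions can bring the memory of Algorithm 1 below $d^2$ under spectral conditions.

## Appendix

## A More Related Works

The estimator and its potential function descend from Online Newton Step (Hazan et al., 2007). The closed-form projection follows Luo et al. (2016). Rescaling examples by an adaptively chosen ellipsoid goes back to work on noisy halfspaces (Cohen, 1997; Blum et al., 1998).

Rajaraman et al. (2024) study link-dependent burn-in costs on the unit ball without a memory limit. Dagan et al. (2019) and Sharan et al. (2019) prove quadratic memory lower bounds for linear prediction. Our bounds apply to memories far larger than any polynomial in $d$. Huang et al. (2026) study joint limits on memory and adaptivity in multi-armed bandits, and ask about generalized linear models.

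## B Proof of Theorem 1

### B.1 Main Proof

**Roadmap.** We track $\Phi_t=\|\theta_\star-\theta_t\|_{H_t}^2$. Monotonicity of the link gives it a negative drift. The drift and a determinant bound pay for the growth of $H_t$, except at actions on a flat stretch. The definition of $\Lambda$ bounds the total cost of those actions.

We use two facts about logits. If $p,p'\in(0,1)$ have logit difference $\psi$, then

$$p-p'=q\tanh(\psi/2),\qquad\text{where}\quad q=p(1-p')+p'(1-p)\ge v(p').\tag{3}$$

Also, each of $p/p'$, $(1-p)/(1-p')$ and $v(p)/v(p')$ is at most $e^{|\psi|}$.

**One Update.** Suppose $\Phi_t\le\beta^2$. Fix an active action $x$ with $p_x>0$ and drop its subscript. Write

$$z^*=x^\top\theta_\star,\qquad u=\frac{z^*-\hat z}\sigma,\qquad\Delta=\mu(z^*)-\mu^\circ,\qquad\psi=f(z^*)-f(z)-\frac w2.$$

Let $q$ be as in (3) for the pair $\mu(z^*),\mu^\circ$. Then $|u|\le\beta$. Given $x_t=x$, the means of $s_t$ and $c_t$ are $\epsilon k\Delta$ and $\epsilon^2k^2q$. Moreover, $s_t^2\le c_t\le\epsilon^2$.

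The update first projects $\theta_t$, in the norm of $H_t$, onto the halfspace $\{\theta:x^\top\theta\ge-Z\}$, which contains $\theta_\star$. It then adds $s_tH_t^{-1}x/\sigma$. Before rounding, the new potential is therefore at most $\Phi_t-2s_tu+s_t^2+c_t(u-s_t)^2$. Rounding adds at most $1/T$ (Appendix B.2), so

$$\Phi_{t+1}\le\Phi_t+X_t+2c_t+1/T,\qquad X_t=-2s_tu+2c_tu^2.\tag{4}$$

Set $X_t=c_t=0$ if $x_t$ is not active. Since $\epsilon\beta=1/55$, we have $|X_t|\le1/25$ and $X_t^2\le9c_tu^2$. Thus the mean of $X_t+X_t^2$ given $x_t=x$ is at most

$$\Gamma_x=-2\epsilon ku\Delta+11\epsilon^2k^2u^2q.$$

**Bounding the Drift.** Call $x$ *inside* if $z\le z^*\le z+2\epsilon\sigma$, and *outside* otherwise.

If $x$ is inside, then $|u|\le2\epsilon$ and $|\Delta|\le wq$. Indeed, either $w=1$ or $|\psi|\le w/2$.

If $x$ is outside, then $|u|\ge\epsilon$, $u\Delta\ge0$ and $|\psi|\ge w/2$. For $z^*<z$, this uses that $z>-Z$ forces $z=\hat z-\epsilon\sigma$.

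Call $x$ *flat* if it is outside, $|u|>2$ and $|\Delta|<kq/5$. We claim

$$\Gamma_x\le-\epsilon^2k|\Delta|\mathbf 1\{\text{outside}\}+44\epsilon^2k^2q+\tfrac1{30}k^2v(\hat\mu)\mathbf 1\{\text{flat}\}.\tag{5}$$

- For inside actions, and for outside actions with $|u|\le2$, this follows from the preceding bounds and $w\le k$.
- For outside actions with $|\Delta|\ge kq/5$, we have $11\epsilon^2k^2u^2q\le55\epsilon\beta\cdot\epsilon k|u\Delta|=\epsilon k|u\Delta|$.
- For flat actions, $\tanh(k/4)\ge k/5$ gives $|\psi|<k/2$. Hence
$$w<k\qquad\text{and}\qquad|f(z^*)-f(z)|<k\le1.\tag{6}$$
It follows that $q\le(e+e^{3/2})v(\hat\mu)\le8v(\hat\mu)$, and so $11\epsilon^2k^2u^2q\le k^2v(\hat\mu)/30$.

**Bounding the Flat Actions.** By (6), a flat action has $k=\tau_t$ or $k=G/\Lambda$. If $b$ is flat, then $k_b=\tau_t$ and $p_bk_b^2v(\hat\mu_b)\le\tau_t^2v_t$. For a flat $x\ne b$,

$$p_xk^2v(\hat\mu_x)=\frac{\tau_tk}K\,\hat\mu_x(1-\hat\mu_b)\le\frac{\tau_tk}K\min\{v_t,v(\hat\mu_x)\}.\tag{7}$$

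If $k=\tau_t$, this is at most $\tau_t^2v_t/K$.

Otherwise $k=G/\Lambda\le\alpha/\Lambda$. Put $z'=\min\{z,z^*\}$ and $h=|z^*-z|\ge\sigma$. Then $z'+3\beta h\ge z+2\beta\sigma$, so $a(z',3\beta h)\ge\alpha$. By (6), $a(z',h)<\alpha/\Lambda$. The first term in (2) therefore exceeds $\Lambda$, so the second does not:

$$T\,v(\mu(z'))\,\alpha^2\le\Lambda^3.$$

Consequently $k^2v(\hat\mu_x)\le e\Lambda/T$, and (7) is at most

$$\frac{\tau_t}K\sqrt{e\Lambda v_t/T}\le\frac{\Lambda\tau_t^2v_t+1/T}K.$$

Let $n_t$ be the average of the last term of (5) under $p$. We have shown $30n_t\le2dv_t/Q_t+1/T$. Since $\sum_tv_t/Q_t\le\ln(Q_T/d)\le\ell$, we get $\sum_tn_t\le d\ell$.

**Combining the Bounds.** Define

$$D_t=\sum_{x\text{ active}}p_xk_x\big(|\Delta_x|\mathbf 1\{x\text{ outside}\}+k_xq_x\big).$$

Let $\mathbb E_t$ condition on the past and $\mathcal X_t$. By (5),

$$\mathbb E_t[X_t+X_t^2]\le-\epsilon^2D_t+45\,\mathbb E_tc_t+n_t.$$

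The inequality $e^y\le1+y+y^2$ for $y\le1$ gives $e^{X_t-50c_t}\le1+X_t+X_t^2-45c_t$. Therefore

$$\exp\sum_{s\le t}\big(X_s-50c_s+\epsilon^2D_s-n_s\big),$$

stopped before the first round with $\Phi_s>\beta^2$, is a supermartingale. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$.

On this event, suppose $\Phi_s\le\beta^2$ for all $s\le t$. Then (4), $\Phi_1\le1$ and Lemma 2 give

$$\Phi_{t+1}+\epsilon^2\sum_{s\le t}D_s\le2+52\sum_{s\le t}c_s+d\ell+\ln(1/\delta)\le212\,d\ell\le\beta^2.$$

Induction proves the first claim, together with $\sum_tD_t\le\beta^2/\epsilon^2$. Finally, $0\le\mu^\circ-\hat\mu\le\frac w2e^{1/2}v(\mu^\circ)\le kq$. Hence $|\mu(z^*)-\hat\mu|\le|\Delta|\mathbf 1\{\text{outside}\}+2kq$, and $E_t\le2D_t$. ∎

### B.2 Rounding and a Supporting Lemma

Let $\xi=1/(2\beta^2T)$, and let $(\theta^+,H^+)$ be the exact result of an update. We store values satisfying

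$$H^+\preceq H_{t+1}\preceq(1+\xi)H^+,\qquad\|\theta_{t+1}-\theta^+\|_{H^+}\le\xi.$$

When $\Phi_t\le\beta^2$, the exact new potential is at most $\beta^2+1$. Rounding therefore adds at most $2\xi\beta^2=1/T$.

Each update adds a matrix of norm at most $L^2T^2$, so

$$I\preceq S^2H_t\preceq2(1+S^2L^2T^3)I\preceq e^{3\ell}I.\tag{8}$$

It thus suffices to round $(1-\xi/4)(S^2H^+)^{-1}$ and $\theta^+/S$ entrywise to $O(\ell+\ln d)$ bits. We cap the coordinates of $\theta^+/S$ at $\pm2\beta$, which has no effect while $\Phi_t\le\beta^2$. The increments of $Q_t$ are rounded up to multiples of $1/T$.

**Lemma 2.** $\sum_tc_t\le4d\ell$.

*Proof.* An update multiplies $\det H_t$ by at least $1+c_t\ge e^{3c_t/4}$. Apply (8). ∎

## C Proof of Theorem 2

Work on the event of Theorem 1 and write $\mu_x=\mu(x^\top\theta_\star)$. Every action satisfies $|x^\top\theta_\star-z_x|\le2\beta\sigma_x$. In particular, $|\mu_x-\hat\mu_x|\le2\beta/T$ if $x$ is not active. The conditional expected regret in round $t$ is

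$$\underbrace{\mu_t^\star-\hat\mu_b}_{\text{term (a)}}+\underbrace{\sum_xp_x(\hat\mu_b-\hat\mu_x)}_{\text{term (b)}}+\underbrace{\sum_xp_x(\hat\mu_x-\mu_x)}_{\text{term (c)}}.$$

**Bounding Term (a).** We claim

$$|\mu_t^\star-\hat\mu_b|\le KE_t/\tau_t+2\beta/T.\tag{9}$$

If $b$ is optimal or $\mu_t^\star\le\hat\mu_b$, the left side is at most $|\mu_b-\hat\mu_b|$. Then (9) follows from $p_bk_b\ge\tau_t/K$.

Otherwise an optimal action $x\ne b$ has $\mu_x>\hat\mu_b$. Then $G_x\le\min\{1,f(z_b)-f(z_x)\}\le\alpha_x$, so $p_x>0$. The ratio $(y-\hat\mu_b)/(y-\hat\mu_x)$ is nondecreasing for $y>\hat\mu_b$. Comparing $y=\mu_x$ with $y=1$ gives

$$\mu_x-\hat\mu_b\le\frac{1-\hat\mu_b}{1-\hat\mu_x}(\mu_x-\hat\mu_x)=\frac K{\tau_t}p_xk_x(\mu_x-\hat\mu_x).$$

This proves (9) whether or not $x$ is active.

**Bounding Terms (b) and (c).** We have the identity

$$\frac{(1-\hat\mu_b)(\hat\mu_b-\hat\mu_x)}{1-\hat\mu_x}=v_tG_x.$$

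Since $k_x\ge G_x/\Lambda$, term (b) is at most $\Lambda\tau_tv_t$. Its sum up to round $t$ is at most $2\sqrt{\Lambda dQ_t}$. Since $k_x\ge\tau_t$, term (c) is at most $E_t/\tau_t+2\beta/T$.

**Combining the Bounds.** Let $A=Kd^{3/2}\ell^2\sqrt\Lambda$. The sequence $\tau_t$ is nonincreasing and $\sum_tE_t\lesssim d^2\ell^2$. So the conditional regrets up to round $t$ sum to $O(A\sqrt{Q_t})$, and so do the left sides of (9). As $v$ is $1$-Lipschitz,

$$Q_t\le d+1+V_t^\star+O(A\sqrt{Q_t}),$$

whence $\sqrt{Q_t}\lesssim\sqrt{V_t^\star}+A$.

Finally, $\mathbb Ee^Y\le e^{2\mathbb EY}$ for $Y\in[0,1]$. By Ville's inequality, with probability at least $1-\delta$, the regret is at all times at most twice the sum of the conditional regrets plus $\ln(1/\delta)$. ∎

## D Proofs of Theorems 3 and 4

**Roadmap.** Each round offers a safe action and at most one risky action. Under a null parameter $\theta_0$, every risky action is worse than the safe one. Under a random alternative $\theta_J$, a few risky actions are better, and nearly all others lie on a flat stretch of the link. We cut time into batches. Lemmas 3 and 4 in Appendix D.3 show that the states between batches can hardly distinguish the two cases.

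We bound the regret averaged over these instances. We may therefore fix the learner's random string. We also fix the safe action's reward in every round, since its law is the same in all instances. Write $\mathrm H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ for the squared Hellinger distance.

Choose $z,h$ that attain at least half the supremum in (2). With $\alpha=a(z,\rho h)$, $w=a(z,h)$ and $v=v(\mu(z))$,

$$f(z+h)-f(z)=w\le2\alpha/\Lambda,\qquad Tv\alpha^2\ge\Lambda^3/8.\tag{10}$$

In each proof we use continuity to pick $z_1\in(z,\min\{z+\rho h,Z\}]$ with a prescribed value $f(z_1)-f(z)\le\alpha$. The safe action has index $z_0\in[z,z_1]$, with mean halfway between $\mu(z)$ and $\mu(z_1)$. The gap is

$$g=\tfrac12\big(\mu(z_1)-\mu(z)\big)\gtrsim v\,\big(f(z_1)-f(z)\big).$$

### D.1 Proof of Theorem 3

Take a large absolute constant $C_1$, and then a small one $c_1$. Set

$$r=c_1\Lambda/M^{2/3}\ge1,\qquad R=\lceil r/\alpha^2\rceil,\qquad N=\lceil C_1Mr\rceil,\qquad f(z_1)-f(z)=\alpha/8.$$

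Call the less likely value of a $\mathrm{Bernoulli}(\mu(z))$ reward *rare*, and let $\nu_0\le1/2$ be its probability. Put $n=\lfloor1/\nu_0\rfloor$, so that $1/4\le vn\le1$. The instance lasts $t=RN^2n$ rounds. By (10), $t\le64C_1^2c_1^3T\le T$.

**The Parameters.** There are unit vectors $y_1,\dots,y_N\in\mathbb R^{d-2}$ with $0\le y_i^\top y_j\le1/\rho$ for $i\ne j$. To obtain them, take normalized one-hot encodings of random words of length $\lceil6\rho\ln T\rceil$ over an alphabet of size $\lceil2\rho\rceil$. By Chernoff's bound, each pair fails with probability at most $1/T$, and there are fewer than $T$ pairs.

The safe action is $(0,1,0)$ and risky action $k$ is $(1,0,y_k)/\sqrt2$. For $J$ uniform on $[N]$, let

$$\theta_0=(\sqrt2z,\ z_0,\ 0),\qquad\theta_J=(\sqrt2z,\ z_0,\ \sqrt2(z_1-z)y_J).$$

These have norm at most $4Z$. Under $\theta_0$, every risky action has index $z$. Under $\theta_J$, action $J$ has index $z_1$, and the others have indices in $[z,\min\{z+h,z_1\}]$. All logits are within $1/8$ of $f(z)$, so

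$$V_t^\star\le\bar V:=2RN^2,\qquad\bar V\gtrsim M^2r^3\gtrsim\Lambda^3.$$

**The Action Sets.** There are $R$ batches, each made of $N$ blocks of $Nn$ rounds. The safe action is always offered. In block $k$, risky action $k$ is offered too, until it yields a rare reward or has been played $n$ times. It is then *withdrawn* for the rest of the block.

**Indistinguishability.** The risky rewards in block $k$ are determined by one variable $Y_k\in\{1,\dots,n,\infty\}$, drawn in advance: the position of the first rare value among $n$ independent rewards.

Suppose the logit moves by at most $\lambda\le1$. Then the log odds of a rare reward move by at most $\lambda$, and the log probability of a common reward moves by at most $e\nu_0\lambda$. So the log likelihood ratio of $Y_k$ is at most $4\lambda$ in absolute value.

Consider a hybrid batch, in which $Y_J$ has its law under $\theta_J$ and every other $Y_k$ has its null law. Its squared Hellinger distance from a true batch under $\theta_J$ is $O(Nw^2)$.

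Let $W_i$ be the memory after batch $i$. Given $W_{i-1}$, apply Lemma 3 to the hybrid with $A_k=\mathbf 1\{k=J\}$, $j=1$, $p=1/N$ and $\gamma=\alpha/2$. The triangle inequality and Lemma 4 then give

$$\mathbb E_J\,\mathrm{TV}\big(P_0^{W_{1:R}},P_J^{W_{1:R}}\big)\lesssim\sqrt{R(\alpha^2M/N+Nw^2)}\le\sqrt{2/C_1+16C_1c_1^2}.\tag{11}$$

Our choice of constants makes this as small as needed.

**Bounding the Regret.** Let $U_{ik}$ be the event that action $k$ is not withdrawn in batch $i$.

Suppose the average of $P_0(U_{ik})$ over $i,k$ is at most $3/4$. Under the null, the probability of withdrawal in a block is at most $\nu_0+1/n\le2/n$ times the expected number of risky plays in it. Each such play costs $g$. So the expected regret under $\theta_0$ is at least $gnNR/8$.

Suppose instead that the average exceeds $3/4$. A hybrid batch has likelihood ratio at least $e^{-1/2}$ against the null. Hence

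$$P_J(U_{iJ})\ge e^{-1/2}P_0(U_{iJ})-\mathrm{TV}\big(P_0^{W_{i-1}},P_J^{W_{i-1}}\big)-O(w\sqrt N).$$

By (11), the average of the right side over $i,J$ is at least $1/4$. On $U_{iJ}$, the learner passes over the better action in at least $Nn/2$ rounds. So the expected regret under $\theta_J$, averaged over $J$, is at least $gnNR/8$.

In both cases, the regret is at least a constant times

$$\alpha NR\ge\sqrt{r\bar V/2}\gtrsim M^{-1/3}\sqrt{\Lambda\bar V}.\qquad∎$$

### D.2 Proof of Theorem 4

Here constants may depend on $\eta$ and $\nu$. Without withdrawals, a learner could test the $N$ risky actions one at a time. We prevent this by making the good actions a random subcube of a much larger set.

Let $m=\lfloor\log_2(\Lambda/2)\rfloor$, $\pi=2^{-m}$ and $j=\lceil3/\eta\rceil$. Set

$$B=\lfloor\pi^{-1+2\eta}\rfloor,\qquad R=\lfloor B/\alpha^2\rfloor,\qquad t_0=4B/\pi,\qquad t=Rt_0,\qquad f(z_1)-f(z)=\gamma=\frac\alpha{2j}.$$

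By (10), $w\le\pi\alpha$ and $t\le4\pi^{-3}/\alpha^2\le T$.

**The Action Sets.** Let $n$ be a sufficiently large constant multiple of $m$. In each round, the risky action is labeled by an independent uniform word $y\in\{0,1\}^n$. The index $J$ consists of $m$ distinct uniformly random positions and a uniform bit for each.

Let $\varphi=\varphi(y,J)$ be the fraction of these bits with which $y$ agrees. Choose $\zeta\in(0,\frac12)$ with binary entropy $\eta$. Call $y$ *good* if $\varphi=1$, and *near* if $\varphi\ge1-\zeta$. Any fixed $y$ is near with probability at most $\pi^{1-\eta}$ over $J$.

**The Parameters.** Under one-hot encoding, $\varphi$ is an inner product of two vectors in $\mathbb R^{2n}$, of norms $1$ and $\sqrt{n/m}$. Let $D=\lceil\ln(2\rho)/\zeta\rceil$. By taking tensor powers, $\sum_{i=0}^{D-1}\varphi^i$ is an inner product of vectors of norm $\rho^{O(1)}$.

There are $2^{O(m)}$ words and indices. Lemma 5, followed by a constant shift, gives an inner product $\Psi(y,J)$ in dimension $\rho^{O(1)}m$, between vectors of norm $\rho^{O(1)}$, such that

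$$0\le\sum_{i=0}^{D-1}\varphi^i-\Psi\le\frac1{2\rho}.$$

Put $F=1-(1-\varphi)\Psi$. This is an inner product in dimension $\rho^{O(1)}m^2$, again with norms $\rho^{O(1)}$. Since $\Psi\ge0$,

$$\varphi^D\le F\le\min\Big\{1,\ \varphi^D+\frac1{2\rho}\Big\}.$$

Thus $F=1$ for good words, and $F\le1/\rho$ for words that are not near.

Give the risky action the index $z+(z_1-z)F(y,J)$ under $\theta_J$, and the index $z$ under $\theta_0$. After adding two coordinates as in D.1 and rescaling, this satisfies Assumption 1 when $C$ is large.

**Indistinguishability.** End a batch after $B$ risky plays, after $t_0$ rounds, or at round $t$, whichever comes first. Let $W_i$ consist of the memory and the round number after batch $i$. Given $W_{i-1}$, it takes at most $2^{M+O(m)}$ values.

Call the next $t_0$ words *generic* if, for any $j+1$ of them, each pattern in $\{0,1\}^{j+1}$ occurs in at most $\frac32\,2^{-j-1}n$ positions. By Chernoff's bound and a union bound over at most $(2t_0)^{j+1}$ events, our choice of $n$ makes this fail with probability at most $\pi^2$.

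Fix $j+1$ words from a generic collection, and reveal the positions of $J$ one at a time. As $n\ge4m$, each pattern of agreements has conditional probability at most $2\cdot2^{-j-1}$. So all $j+1$ words are near with probability at most $2^m\pi^{(1-\eta)(j+1)}$.

Let $\mathcal O$ be the event that a batch contains more than $j$ plays of near words. Under the null, the plays are independent of $J$. Hence

$$\mathbb E_JP_0(\mathcal O\mid W_{i-1})\le\pi^2+2^m(B\pi^{1-\eta})^{j+1}\le2\pi^2.$$

Now condition on $W_{i-1}$ and the next $t_0$ words. Let $Y_k$ be the reward of the $k$-th risky play, padded with null samples if the batch ends early. In the hybrid batch, the first $j$ plays of near words have their true laws, and all other plays have the null law. Lemma 3 applies to the hybrid with $p=\pi^{1-\eta}$.

The hybrid has density at most $e^{1/2}$ against the null. By the chain rule, its KL divergence from the true batch is at most $Bw^2+e^{1/2}B\gamma^2P_0(\mathcal O)$, with the same conditioning.

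Average over the words, using convexity of $\mathrm H^2$, and over $J$. The squared Hellinger distance between the null and true laws of $W_i$ given $W_{i-1}$ is, on average,

$$O\big(\alpha^2\pi^{1-\eta}(M+m)+\alpha^2B\pi^2\big).$$

Over $2R$ batches this sums to $O(\pi^\eta(M+m)+\pi^{4\eta})$. For large $C$, Lemma 4 gives $\mathbb E_J\mathrm{TV}(P_0^{W_{2R}},P_J^{W_{2R}})\le1/4$.

**Bounding the Regret.** Let $\mathcal A$ be the event that all $t$ rounds are completed within $2R$ batches. It is determined by $W_{2R}$.

If $\mathcal A$ fails, more than $R$ batches contain $B$ risky plays each. Under $\theta_0$, the regret is then at least $gRB$.

If $\mathcal A$ holds, there are at most $2RB$ risky plays. The number of rounds with a good word is binomial with mean $4RB$. By Chebyshev's inequality, it is at least $3RB$ except with probability $4/(RB)\le1/4$. Under $\theta_J$, the regret is then at least $gRB$.

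The expected regrets under $\theta_0$ and under a random $\theta_J$ therefore sum to at least

$$gRB/2\gtrsim\alpha\sqrt{RB}\sqrt{\pi t}\gtrsim B\sqrt{\pi t}\gtrsim\Lambda^{1/2-2\eta}\sqrt t.$$

Also $t\ge4B^2/\pi\gtrsim\Lambda^{3-4\eta}$. Running the argument with $\eta/5$ in place of $\eta$ and enlarging $C$ absorbs the constants. ∎

### D.3 Supporting Lemmas

**Lemma 3 (Compressing One Batch).** *Let $Y_1,\dots,Y_B$ be i.i.d. with law $P$ on a finite set. Let $W$ be a function of them with at most $2^M$ values, and let $J$ be independent of them. Let $A_k\in\{0,1\}$ be functions of $(J,Y_{<k})$ with*

$$\sum_kA_k\le j,\qquad\Pr(A_k=1\mid Y_{<k})\le p.$$

*Let $P_J$ be a law under which $Y_k$, given $Y_{<k}$, has density $\phi_k$ with respect to $P$. Suppose $|\ln\phi_k|\le\gamma A_k$ and $j\gamma\le1/2$. Then the laws of $W$ under $P^{\otimes B}$ and $P_J$ satisfy $\mathbb E_J\mathrm H^2\le6\gamma^2jpM$.*

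*Proof.* All expectations over the samples are under $P^{\otimes B}$. Let $e_k$ be the total variation distance between $P$ and the law of $Y_k$ given $(Y_{<k},W)$. By Pinsker's inequality and the chain rule,

$$\sum_k\mathbb Ee_k^2\le\tfrac12\sum_kI(Y_k;W\mid Y_{<k})\le M/2.$$

Fix $J$, and put $\mathcal L_k=\prod_{i\le k}\phi_i\le e^{1/2}$. The likelihood ratio of $W$ is $1+\chi_J(W)$, where

$$\chi_J(W)=\sum_k\mathbb E[\mathcal L_{k-1}(\phi_k-1)\mid W].$$

Given $Y_{<k}$, the function $\phi_k$ has $P$-mean $1$ and oscillation at most $2.1\gamma A_k$. Hence $|\mathbb E[\phi_k-1\mid Y_{<k},W]|\le2.1\gamma A_ke_k$. By Jensen's inequality and Cauchy–Schwarz,

$$\chi_J(W)^2\le12\gamma^2j\;\mathbb E\Big[\sum_kA_ke_k^2\Bigm|W\Big].$$

The variables $e_k$ do not depend on $J$, so averaging over $J$ replaces $A_k$ by at most $p$. Conclude with $\mathrm H^2\le\mathbb E\chi_J^2$. ∎

The next lemma is a form of the Hellinger chain rule (cf. Jayram, 2009).

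**Lemma 4.** *Let $P,P'$ be laws of a finite sequence of discrete variables, with conditional laws $P_i,P_i'$ given the past. If $h=\sum_i\mathbb E_P\mathrm H^2(P_i,P_i')$, then $\mathrm{TV}(P,P')\le9\sqrt h$.*

*Proof.* Assume $h\le1$ and work under $P$. Let $y_i=\sqrt{P_i'/P_i}-1$. Then $\mathbb E\sum_iy_i^2\le h$, and $y_i$ has conditional mean $-\mathrm H^2(P_i,P_i')/2$. Orthogonality of martingale increments gives $\mathbb E|\sum_iy_i|\le\sqrt h+h/2$.

Except with probability $4h$, every $y_i$ is at least $-1/2$, and then $\ln(1+y_i)\ge y_i-y_i^2$. Therefore

$$\mathrm{TV}(P,P')=\mathbb E\Big(1-\prod_i(1+y_i)^2\Big)_+\le4h+2\big(\sqrt h+h/2+h\big)\le9\sqrt h.\qquad∎$$

**Lemma 5 (Johnson & Lindenstrauss, 1984).** *For any $N\ge2$ vectors of norm at most $1$ and any $\xi\in(0,1)$, some linear map into dimension $O(\xi^{-2}\ln N)$ changes each of their inner products and squared norms by at most $\xi$.*

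## E Proofs of Lemma 1 and Corollary 1

**Proof of Lemma 1.** Part (i) is immediate.

For (ii), let $\omega(z,h)=\min\{1,\max\{a(z,h),(Tv(\mu(z)))^{-1/2}\}\}$ and $\Lambda'(\rho)=\sup_{z,h}\omega(z,\rho h)/\omega(z,h)$. Then $\Lambda'$ equals (2) with the exponent $1/3$ replaced by $1/2$. So $\Lambda\le\Lambda'\le\Lambda^{3/2}$. A telescoping product gives $\Lambda'(\rho^j)\le\Lambda'(\rho)^j$.

For (iii), the function $e^{-f}=1/\mu-1$ is convex and nonincreasing, and it remains so after the constant extension. Hence $h\mapsto1-e^{f(z)-f(z+h)}$ is concave and vanishes at $0$. Its value at $\rho h$ is thus at most $\rho$ times its value at $h$. It always lies between $a(z,h)/2$ and $a(z,h)$, which gives the claim. ∎

**Proof of Corollary 1.** Suppose statement 1 holds. Apply Theorem 2 with $\delta=1/T$, noting that $45\sqrt{d\ell}\le d$ for large $d$. The failure event adds at most $2$ to the expected regret.

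Suppose statement 2 holds. Theorem 3 with $\rho=d^{1/4}$ gives $\Lambda(d^{1/4})\le d^{O(1)}$. In the i.i.d. case, Theorem 4 with $\eta=1/4$ and $\rho=d^{1/(2C)}$ gives $\Lambda(d^{1/(2C)})\le d^{O(1)}$. In either case, Lemma 1 yields $\Lambda(d)\le d^{O(1)}$. ∎
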